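# On Approximating the Smallest Bounded-Degree Graph or Tree That Realizes a Walk

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph inference from a walk asks for the smallest undirected edge-colored graph on which a given string of $n$ colors can be walked. We determine the approximability of this problem for graphs and for trees of maximum degree $k$. For every fixed $k\ge 3$ and $0<\varepsilon<1/2$, unless NP = ZPP, no polynomial time algorithm distinguishes strings which need at most $n^{\varepsilon}$ edges from strings which need at least $n^{1-\varepsilon}$ edges. This holds with $k+1$ colors, whereas $k$ colors make both problems solvable in polynomial time. For caterpillars of maximum degree 3, the same gap is NP-hard with four colors. We also show that, for graphs, the hardness disappears when the degree bound is relaxed. If a graph of maximum degree $k$ with $opt$ edges realizes the string, we find in polynomial time one of maximum degree $2k+1$ whose size is polynomial in $opt$, and one of maximum degree $k^{O(1/\varepsilon)}$ with $O(opt^{1+\varepsilon})$ edges.

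## 1. Introduction

Aslam and Rivest [1] asked how to reconstruct the structure of a Markov chain from its output. In their formulation, one seeks the smallest edge-colored graph of maximum degree $k$ that can produce an observed sequence of colors. They solved the case $k=2$ in polynomial time. Raghavan [13] gave an $O(n\log n)$ time algorithm for this case and proved NP-completeness for each $k\ge3$. Narisada et al. [10] reached linear time for linear chains. Maruyama [7] showed that the smallest tree of unrestricted degree is obtained efficiently by folding edges (see also [9]). Maruyama and Miyano [8] then proved NP-completeness and MAX SNP-hardness for trees of maximum degree $k\ge3$, and even for caterpillars of maximum degree 3. To our knowledge, only constant approximation factors have been excluded for these bounded-degree problems, and no algorithm has been known whose output size is polynomial in the optimum.

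Much more is known about the smallest finite automaton consistent with positive and negative examples. Pitt and Warmuth [12] proved that, unless P = NP, it cannot be approximated within any polynomial of the optimum. Chalermsook, Laekhanukit and Nanongkai [2] obtained the tight factor $n^{1-\varepsilon}$. Dumitru, Yoshinaka and Shinohara [3] studied samples taken from a single run. These proofs depend on determinism and on negative examples. A walk supplies no negative example, and a vertex may have several edges of the same color.

This paper proves the tight bound for graph inference from a walk. For each $k\ge3$, unless NP = ZPP, neither the smallest graph nor the smallest tree of maximum degree $k$ can be approximated within $n^{1-\varepsilon}$, or within any polynomial of the optimum. The exponent is best possible, since a linear chain with $n$ edges is always a solution. The proof uses $k+1$ colors, which is also best possible. Our reduction is randomized. For caterpillars we give a deterministic one.

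The main step is to make the degree bound enforce determinism. Two edges of the same color at one vertex give two closed walks with the same colors, so one of the available choices is wasted. We construct a slightly biased random walk which leaves no room for such waste. This is a quantitative use of the principle from symbolic dynamics that "diamonds" lose entropy [5, Chapter 8]. For trees, the argument also needs a potential which records depth.

Since the proof depends on the exact degree bound, it is natural to allow the inferred graph a larger degree. We show that degree $2k+1$ suffices to obtain a size polynomial in the optimum, however long the walk is.

Section 2 fixes notation and prepares a hard covering problem. Section 3 proves the main theorem for graphs and trees, and Section 4 treats caterpillars. Section 5 presents the algorithms, and Section 6 lists the remaining questions.

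## 2. Preliminaries

All graphs are finite, simple and undirected. The *palette* $pal(v)$ of a vertex $v$ of an edge-colored graph is the set of colors of its edges. A coloring is *proper* if the edges at each vertex have distinct colors. We write $[N]=\{1,\dots,N\}$, and $x^R$ is the reverse of a string $x$.

We follow the terminology of [7]. A *partial walk* is a sequence of vertices in which consecutive vertices are adjacent. Its *scene* is the string of colors which it traverses. A *walk* is a partial walk which traverses every edge. We say that a graph *realizes* $x$ if it has a partial walk with scene $x$.

Let $\Gamma_{k\text{-dg}}$ and $\Gamma_{k\text{-tree}}$ be the classes of graphs and of trees with maximum degree at most $k$. Let $\Gamma_{\rm cat}$ consist of the trees in $\Gamma_{3\text{-tree}}$ in which the edges joining two non-leaf vertices form a path, possibly empty, called the *spine*. These are the $(1,1)$-caterpillars of [8].

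For each of these classes $\Gamma$, let $opt_\Gamma(x)$ be the least number of edges of a graph in $\Gamma$ which realizes $x$. Untraversed vertices and edges can be deleted, so requiring a walk instead of a partial walk gives the same number.

We use the following known results, where $\chi(G)$ is the chromatic number of $G$.

**Proposition 1** (Feige and Kilian [4], derandomized by Zuckerman [14]). *For every $0<\gamma<1/2$, it is NP-hard to distinguish $\nu$-vertex graphs with $\chi(G)\le\nu^\gamma$ from those with $\chi(G)\ge\nu^{1-\gamma}$.*

**Proposition 2** (Lovász [6], in dual form). *Every $\nu$-vertex graph $G$ has a probability distribution on its vertices under which each independent set has probability at most $(1+\ln\nu)/\chi(G)$.*

**Proposition 3** ([11, Section 1.7]). *Let a finite irreducible Markov chain with stationary measure $\pi$ start at $o$. The expected number of visits to $\sigma$ at positive times, up to and including the first return to $o$, is $\pi(\sigma)/\pi(o)$.*

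Let $U$ be a set of $s$ variables. An *assignment* is a map $g:U\to\{0,1\}$. A *partial assignment* is a map $f$ from a subset $dom(f)\subseteq U$ to $\{0,1\}$. For a set $F$ of partial assignments, let $cov(F)$ be the least number of assignments such that every $f\in F$ is extended by one of them. Note that $|F|\le3^s$ and $cov(F)\le\min(|F|,2^s)$.

The next lemma takes a graph product before the reduction, as in [2].

**Lemma 1.** *For every $0<\gamma<1/2$, given $F$ with $s\le|F|^\gamma$, it is NP-hard to distinguish $cov(F)\le|F|^\gamma$ from $cov(F)\ge|F|^{1-\gamma}$.*

*Proof.* Take $G=(V,E)$ from Proposition 1 with parameter $\gamma/2$. We may assume that $\nu=|V|$ is large. Let $t=\lceil2/\gamma\rceil$ and $U=[t]\times V$. For $v\in V^t$, let $f_v(i,w)$ be 1 if $w=v_i$, be 0 if $w$ is adjacent to $v_i$, and be undefined otherwise. Let $F=\{f_v\mid v\in V^t\}$. Then $|F|=\nu^t$ and $s=t\nu\le|F|^\gamma$.

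Fix an optimal coloring of $G$. For color classes $C_1,\dots,C_t$, define $g$ by $g(i,w)=1$ if and only if $w\in C_i$. It extends every $f_v$ with $v\in C_1\times\dots\times C_t$. Hence $cov(F)\le\chi(G)^t$.

Conversely, for an assignment $g$, let $I_i$ consist of the vertices $w$ such that $g(i,w)=1$ and $g(i,w')=0$ for all neighbors $w'$ of $w$. Each $I_i$ is independent, and $g$ extends $f_v$ only if $v\in I_1\times\dots\times I_t$. The $t$-fold product of the distribution in Proposition 2 therefore gives $cov(F)\ge(\chi(G)/(1+\ln\nu))^t$. Since $1+\ln\nu\le\nu^{\gamma/2}$, the lemma follows. □

## 3. Smallest Graph of Bounded Degree from a Walk

In this section we study $\Gamma_{k\text{-dg}}$ and $\Gamma_{k\text{-tree}}$. The difficulty in proving lower bounds is that repeated colors can imitate a larger degree.

**Example 1.** Take vertices $a_0,\dots,a_3,b_0,\dots,b_3$, and join $a_i$ to $b_j$ by an edge of color $j$ whenever $i\ne j$. This graph has degree 3. Yet it realizes every string in $\{00,11,22,33\}^*$, as the star with four colors does. Indeed, a partial walk at $b_j$ which must next visit $b_l$ can pass through any $a_i$ with $i\ne j,l$.

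**Definition** ([7]). Let $\Gamma$ be a class of graphs.

**ISGW**($\Gamma$)
INSTANCE: A string $x$ of $n$ colors.
PROBLEM: Construct a graph in $\Gamma$ with $opt_\Gamma(x)$ edges which realizes $x$.

**Proposition 4.** *For fixed $k$, **ISGW**($\Gamma_{k\text{-dg}}$) and **ISGW**($\Gamma_{k\text{-tree}}$) are solvable in polynomial time if $k=2$ or if $x$ uses at most $k$ colors.*

*Proof.* The case $k=2$ is in [1, 13]. Suppose that there are at most $k$ colors. The smallest tree found in [7] is properly colored, so it has maximum degree at most $k$. For graphs, a properly $k$-colored $K_{k,k}$ realizes every string, so it suffices to try all graphs with at most $k^2$ edges. □

Our main theorem covers all the other cases.

**Theorem 1.** *Fix $k\ge3$ and $0<\varepsilon<1/2$, and let $\Gamma$ be $\Gamma_{k\text{-dg}}$ or $\Gamma_{k\text{-tree}}$. Unless NP = ZPP, no polynomial time algorithm distinguishes strings $x$ of length $n\ge2$ over $k+1$ colors with $opt_\Gamma(x)\le n^\varepsilon$ from those with $opt_\Gamma(x)\ge n^{1-\varepsilon}$.*

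**Corollary 1.** *Let $k$, $\varepsilon$ and $\Gamma$ be as in Theorem 1, and fix $a\ge1$. Unless NP = ZPP, no polynomial time algorithm finds, for every string $x$ over $k+1$ colors, a graph in $\Gamma$ which realizes $x$ and has $O(opt_\Gamma(x)^a\,n^{1-\varepsilon})$ edges.*

The corollary follows by applying Theorem 1 with a parameter smaller than $\varepsilon/(a+1)$.

We prove the *graph case* $\Gamma=\Gamma_{k\text{-dg}}$ and the *tree case* $\Gamma=\Gamma_{k\text{-tree}}$ together. The colors are $0,1,\dots,k$. Put

$$d=k-1,\qquad \mu=\frac1{2k},\qquad \xi=\frac{\mu^2}{4},\qquad \eta=\frac{\xi}{12}.$$

By adding unused variables, we assume that $U=[d]^m$ and that $s=d^m$ is sufficiently large. Put $L=\lceil8\log_{1+\eta}s\rceil=O(\log s)$. Hidden constants depend only on $k$.

### 3.1. Testing a Partial Assignment by a Walk

**Definition.** The *skeleton* $S$ is the following tree.

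(1) Take a complete $d$-ary tree of height $m$ with root $o$. Its vertices are the words over $[d]$ of length at most $m$, so its leaves are the variables.

(2) Attach to $o$ a path of $L$ edges, the *stem*. Its far end is the *top*.

(3) Attach to each variable $u$ a path of $2L$ edges, the *leg* of $u$. Its middle vertex is the *cell* of $u$.

The *level* $h(\sigma)$ of a vertex $\sigma$ is its distance from the top minus $L$.

Thus $o$ has level 0, the cells have level $m+L$, and $S$ has at most $5Ls$ vertices.

We next define a *host* graph $H\in\Gamma$ and a coloring $c_g$ of $H$ for each assignment $g$. Every vertex of $H$ *lies over* a vertex of $S$ and inherits its level.

*Graph case.* Color the edges of $S$ properly with $1,\dots,k$, using only 1 and 2 on the legs. The vertices over $\sigma$ are the pairs $(\sigma,z)$ with $z\in\{0,1\}^k$. An edge $\{\sigma,\sigma'\}$ of $S$ gives the edges $\{(\sigma,z),(\sigma',z)\}$ with the same color. If $\sigma$ is not the top and $a\in[k]$ is missing from its palette, join by color $a$ every two vertices over $\sigma$ which differ exactly in the $a$th bit. To obtain $c_g$, change color $k$ to color 0 on the edges over the cell of each $u$ with $g(u)=1$.

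*Tree case.* Let $H$ be the complete $d$-ary tree on the words over $[d]$ of length at most $3L+m$. A word $y$ lies over the vertex of level $|y|-L$ specified by those of its letters which are in positions $L+1,\dots,L+m$. Color the edges from the root downward. Let $a$ be the color of the parent edge of $y$, with $a=0$ at the root. For $j\in[d]$, the edge from $y$ to its child $yj$ has color $a+j+g(u)$ if $y$ lies over the cell of $u$, and color $a+j$ otherwise. The sums are taken modulo $k+1$.

Both constructions have the following properties.

(H1) $H$ has $s^{O(1)}$ vertices, and every $c_g$ is proper. Vertices over the top have degree less than $k$. Vertices with level strictly between $-L$ and $m+2L$ have degree $k$.

(H2) If both ends of an edge lie over the leg of $u$ at level at least $m+L$, its color depends on $g$ only through $g(u)$. The other colors do not depend on $g$.

(H3) The two values of $g(u)$ give different palettes to each vertex over the cell of $u$.

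Fix a path in $H$ over the stem, from a vertex $y_*$ over the top to a vertex $y_0$ over $o$.

Let $f$ be a partial assignment. Its *core* consists of the $d$-ary tree in (1) and the paths from $u$ to its cell for all $u\in dom(f)$. For $y$ over $\sigma$, let $\delta(y)=\delta(\sigma)$ be the distance in $S$ from $\sigma$ to the core. Call $y$ *safe* if $\delta(y)<L$. By (H1) and (H2), a safe vertex has $k$ edges, and their colors are the same for all $g$ extending $f$. We use these colors whenever $f$ is understood.

Let $\rho=1$ in the graph case and $\rho=d$ in the tree case. Give each edge $\{y,y'\}$ the weight

$$\rho^{-\max(h(y),h(y'))}\,(1+\eta)^{-\max(\delta(y),\delta(y'))}.$$

The *random walk for $f$* moves from $y$ to $y'$ with probability $p(y,y')$ proportional to this weight. Among the edges at one vertex, the second factor varies by at most a factor $1+\eta$. Hence, for safe $y$,

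$$\frac{p_0(y,y')}{1+\eta}\le p(y,y')\le(1+\eta)\,p_0(y,y').\tag{1}$$

Here $p_0=1/k$ in the graph case. In the tree case, $p_0$ is $1/2$ for the parent and $1/(2d)$ for each child.

**Definition.** A *round* starts over $o$ and ends at the next time the random walk is over $o$. A *trial* consists of $s^6$ consecutive rounds starting at $y_0$. It is *good* if it visits only safe vertices and has at most $s^8$ steps. The *test* $x_f$ is the scene of a trial conditioned on being good.

**Lemma 2.** *A trial is good with probability at least $1/2$.*

*Proof.* For $y$ over $\sigma$, the probability of moving to a vertex over $\sigma'$ depends only on $\sigma$ and $\sigma'$. Thus the random walk projects to an irreducible Markov chain on $S$. Let $\pi(\sigma)$ be the sum of the weighted degrees of the vertices over $\sigma$. This is a stationary measure.

Let $A=k2^k$ in the graph case and $A=2d^L$ in the tree case. Then

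$$\pi(\sigma)\le A(1+\eta)^{-\delta(\sigma)},\qquad \pi(o)\ge A/(1+\eta).$$

In the tree case, the first inequality holds because at most $d^{h(\sigma)+L}$ vertices lie over $\sigma$, each with weighted degree at most $2d^{-h(\sigma)}(1+\eta)^{-\delta(\sigma)}$.

By Proposition 3, a round visits $\sigma$ at most $2(1+\eta)^{-\delta(\sigma)}$ times in expectation. So the expected length of a trial is at most $10Ls^7$. The expected number of visits to unsafe vertices is at most $10Ls^7(1+\eta)^{-L}\le10L/s$. By Markov's inequality, a trial fails to be good with probability at most $20L/s\le1/2$. □

**Definition.** Let $y$ lie over $o$. A *descent from $y$ to $u$* is a partial walk from $y$ whose first $m+1$ steps each increase the level and bring it over the leg of $u$, and which then stays at levels greater than $m$ until it first reaches level $m+L$, where it ends. Its *probability* is the product of its transition probabilities.

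**Lemma 3.** *The scene and the probability of a descent from $y$ to $u$ are the same for all $f$ with $u\in dom(f)$. These probabilities sum to at least $\beta=1/(4kLs^4)$.*

*Proof.* The statement about scenes follows from (H2). If $u\in dom(f)$, a descent stays over the core. Among the edges at its nonfinal vertices, only the stem edge at $y$ leaves the core. Hence its probability does not depend on $f$.

By (1), the first $m+1$ steps have the required form with probability at least $(4k)^{-m-1}$. This is at least $1/(4ks^4)$, because $4k\le d^4$. At the levels $m+1,\dots,m+L-1$ of the leg, the level increases and decreases with equal probability. Starting from level $m+1$, it therefore reaches $m+L$ before $m$ with probability $1/L$. □

### 3.2. Realizing a Test in Another Graph

Let $M\in\Gamma$ be an arbitrary edge-colored graph with vertex set $[N]$. A neighbor $q'$ of $q$ is a *first neighbor* of $q$ if no smaller neighbor is joined to $q$ by the same color. A partial walk $q_0,q_1,\dots$ is *normal* if $q_i$ is a first neighbor of $q_{i-1}$ whenever $q_{i+1}=q_{i-1}$.

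**Lemma 4.** *Every partial walk in $M$ can be replaced by a normal one with the same scene and the same ends.*

*Proof.* Take the lexicographically least partial walk with this scene and these ends. If it violated the condition at $i$, replacing $q_i$ by the first neighbor of $q_{i-1}$ with the same color would give a smaller one. □

We now read assignments off $M$. Let $y$ lie over $o$, and let $q\in[N]$. Given a descent from $y$ to $u$, follow its scene in $M$ from $q$, always moving to a first neighbor. The descent *shows* the value $i\in\{0,1\}$ if the whole scene can be followed and the vertex reached has the palette which the last vertex of the descent has when $g(u)=i$. By (H3), a descent shows at most one value.

**Definition.** Let $g_{y,q}(u)$ be the value shown with the larger total probability, with ties broken in favor of 0. By Lemma 3, this does not depend on any partial assignment. We say that $M$ *explains* $f$ if some $g_{y,q}$ extends $f$.

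The next lemma is the central step.

**Lemma 5.** *If $M$ does not explain $f$, then $M$ realizes $x_f$ with probability at most $4N^2(1-\eta\beta/2)^{s^6}$.*

*Proof.* Fix $q_0,r\in[N]$. We bound the probability that a trial is good and that its scene is the scene of a partial walk from $q_0$ to $r$.

In the tree case, root $M$ at $r$, let $D(q)$ be the depth of $q$, and put $\lambda=(1-\xi)d\ge1$. In the graph case, put $D=0$ and $\lambda=1$.

A *configuration* is a triple $(y,q,b)$, where $y$ is a safe vertex of $H$, $q\in[N]$, and $b$ is either $\bot$ or a neighbor of $q$. In the latter case the configuration is *barred*. Its *potential* is

$$\Phi(y,q,b)=\lambda^{(h(y)-D(q))/2}\cdot\begin{cases}1&\text{if }b=\bot,\\ 1-\mu/2&\text{otherwise.}\end{cases}$$

Suppose that $q'\ne b$ is a neighbor of $q$, and that $y$ has an edge $\{y,y'\}$ with the color of $\{q,q'\}$ and with $y'$ safe. This edge is unique by (H1). Then there is a *move* from $(y,q,b)$ to $(y',q',b')$, where $b'=\bot$ if $q'$ is a first neighbor of $q$, and $b'=q$ otherwise. The *mass* of this move is

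$$p(y,y')\,\frac{\Phi(y',q',b')}{\Phi(y,q,b)}.$$

Call $(y,q,b)$ *matched* if $b=\bot$ and $pal(q)=pal(y)$, and if, in the tree case, $q\ne r$ and the parent edges of $q$ and $y$ have the same color.

*Claim 1.* The moves from a matched configuration have total mass at most 1. The moves from any other configuration have total mass at most $1-\eta$.

*Proof.* In a matched configuration, $q$ has exactly $k$ edges, all of distinct colors. So there is one move for each safe neighbor $y'$ of $y$. It goes to a first neighbor of $q$, preserves $\Phi$, and has mass $p(y,y')$.

For the other configurations, give each neighbor of $q$ a *budget*. In the graph case the budget is $1/k$. In the tree case it is $1/2$ for the parent and $1/(2d)$ for a child. Every budget is at least $\mu$, and their sum is at most 1. The sum is at most $1-\mu$ if $q$ has degree less than $k$. The same holds at the root in the tree case, because $k/(2d)\le3/4$.

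In the tree case, the product of $p_0(y,y')$ and the power of $\lambda$ in the mass is as follows.

| | $y'$ is the parent of $y$ | $y'$ is a child of $y$ |
|---|---|---|
| $q'$ is the parent of $q$ | $1/2$ | $(1-\xi)/2$ |
| $q'$ is a child of $q$ | $1/(2d(1-\xi))$ | $1/(2d)$ |

Put $\kappa=(1+\eta)/(1-\xi)$. By (1), in both the graph case and the tree case, the mass of the move to $q'$ is at most $\kappa$ times the budget of $q'$, apart from the factors $1-\mu/2$. We bound the total mass by the first of the following cases which applies.

1. The configuration is barred. One neighbor is excluded, so the total is at most $\kappa(1-\mu)/(1-\mu/2)\le\kappa(1-\mu/2)$.

2. The vertex $q$ has degree less than $k$, or has a color outside $pal(y)$, or is the root in the tree case. The total is at most $\kappa(1-\mu)$.

3. Two edges at $q$ have the same color. One of them does not lead to a first neighbor, and a move along it receives the factor $1-\mu/2$. The total is at most $\kappa(1-\mu^2/2)$.

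4. Otherwise $pal(q)=pal(y)$. So we are in the tree case, and the two parent edges have different colors. By the table, the total is at most
$$(1+\eta)\Big(\frac{1-\xi}2+\frac1{2d(1-\xi)}+\frac{d-1}{2d}\Big)=(1+\eta)\Big(1-\frac\xi2+\frac{\xi}{2d(1-\xi)}\Big).$$
Since $2d(1-\xi)\ge3$, this is at most $(1+\eta)(1-\xi/6)$.

The first three bounds are at most $\kappa(1-2\xi)\le(1+\eta)(1-\xi)$. Hence all four are at most $(1+\eta)(1-\xi/6)=(1+\eta)(1-2\eta)\le1-\eta$. This proves Claim 1.

We may therefore define a Markov process on configurations which makes each move with probability equal to its mass, and *dies* with the remaining probability. Its rounds are those of its first coordinate.

*Claim 2.* From any configuration $(y,q,b)$ with $y$ over $o$, the process completes a round with probability at most $1-\eta\beta/2$.

*Proof.* Since $M$ does not explain $f$, some $u\in dom(f)$ has $f(u)\ne g_{y,q}(u)$. By Lemma 3, the descents from $y$ to $u$ which do not show $f(u)$ have total probability at least $\beta/2$.

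Until the process meets an unmatched configuration or dies, we can couple its first coordinate with the random walk for $f$. During this time its second coordinate follows first neighbors. Suppose that the random walk begins with a descent to $u$ which does not show $f(u)$. All its vertices are safe, and it does not return over $o$. If every configuration along it, including the last, were matched, the descent would show $f(u)$.

Thus, with probability at least $\beta/2$, the process meets an unmatched configuration before the round ends. By Claim 1 it dies there with probability at least $\eta$. This proves Claim 2.

Now consider a good trial whose scene is the scene of a partial walk from $q_0$ to $r$. By Lemma 4, this partial walk can be chosen normal. Together with the trial, it then defines a sequence of moves from $(y_0,q_0,\bot)$ which completes $s^6$ rounds.

The probability of this sequence is the probability of the trial multiplied by the ratio of the final potential to the initial one. Both ends of the trial have level 0, and $D(r)=0$. So the ratio is at least $(1-\mu/2)\lambda^{D(q_0)/2}\ge1/2$. Distinct trials give disjoint events for the process, since no trial is a proper prefix of another. By Claim 2, the trials under consideration have total probability at most $2(1-\eta\beta/2)^{s^6}$.

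Finally, we sum over the $N^2$ choices of $q_0$ and $r$. By Lemma 2, conditioning on a good trial costs at most another factor 2. □

### 3.3. Inferring a Graph from All Tests

Let $F$ be a set of partial assignments, and draw the tests $x_f$ for $f\in F$ independently. Let $P$ be the string $0^s$ followed by the scene of the fixed path from $y_*$ to $y_0$. Define $x$ as the concatenation

$$x=\prod_{f\in F}P\,x_f\,x_f^R\,P^R .$$

Its length $n$ satisfies $|F|\le n\le2|F|(s+L+s^8)$.

**Lemma 6.** *For every outcome of the tests, $opt_\Gamma(x)\le cov(F)\,s^{O(1)}$.*

*Proof.* Take $cov(F)\le2^s$ assignments which cover $F$. For each such assignment $g$, take a copy of $H$ colored by $c_g$. Take also a rooted tree with at most two children per vertex and with $cov(F)$ leaves, all at depth $s$. Color all its edges 0, and identify its leaves with the vertices $y_*$ of the copies. By (H1), the result belongs to $\Gamma$ and has the stated size.

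For $f\in F$, the string $P$ leads from the root to $y_0$ in a copy whose assignment extends $f$. This copy realizes $x_f$ from $y_0$, and $x_f^RP^R$ retraces the steps to the root. □

**Lemma 7.** *With probability $1-o(1)$ as $s\to\infty$, every $M\in\Gamma$ which realizes $x$ has at least $cov(F)/(|V(H)|+1)$ vertices.*

*Proof.* We need only consider graphs with $N\le|F|\le3^s$ vertices and with colors in $\{0,\dots,k\}$. For these, the bound in Lemma 5 is at most

$$4\cdot9^s\exp\Big(-\frac{\eta s^2}{8kL}\Big)\le\exp(-s^{3/2}).$$

There are at most $((k+1)N+1)^{kN}=2^{O(sN)}$ such graphs on $[N]$, and $F$ has at most $3^{sN}$ subsets of size $N$.

Consider the event that, for some $N$, some graph on $[N]$ realizes the tests of $N$ partial assignments which it does not explain. Since the tests are independent, its probability is at most

$$\sum_{N\ge1}\big(2^{O(s)}\exp(-s^{3/2})\big)^N=o(1).$$

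Suppose that this event does not occur, and let $M$ realize $x$. Then $M$ realizes every $x_f$, so it explains all but fewer than $N$ members of $F$. The explained members are covered by the at most $N|V(H)|$ assignments $g_{y,q}$. Adding one assignment for each other member gives $cov(F)\le N(|V(H)|+1)$. □

*Proof of Theorem 1.* An optimal graph is connected, so it has at most $opt_\Gamma(x)+1$ vertices. Hence there is a constant $C$, depending only on $k$, such that

$$|F|\le n\le|F|s^C,\qquad cov(F)\,s^{-C}\le opt_\Gamma(x)\le cov(F)\,s^C .$$

The lower bound on $opt_\Gamma(x)$ holds with probability $1-o(1)$, and the other inequalities always hold.

Take $F$ from Lemma 1 with $\gamma=\varepsilon/(4C+1)$. Instances of bounded size are solved directly. For the others, padding $s$ to a power of $d$ leaves $s\le|F|^{2\gamma}$. If $cov(F)\le|F|^\gamma$, then always

$$opt_\Gamma(x)\le|F|^{(2C+1)\gamma}\le n^\varepsilon.$$

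If $cov(F)\ge|F|^{1-\gamma}$, then with probability $1-o(1)$

$$opt_\Gamma(x)\ge|F|^{1-(2C+1)\gamma}\ge n\,|F|^{-(4C+1)\gamma}\ge n^{1-\varepsilon}.$$

The transition probabilities belong to a finite set of rationals depending only on $k$. We restart a trial as soon as it becomes unsafe or too long. By Lemma 2, this samples $x$ exactly in expected polynomial time.

Suppose that the distinguishing algorithm exists. Sample $x$, and accept if the algorithm reports $opt_\Gamma(x)\le n^\varepsilon$. Also stop and accept if the sampling exceeds ten times the bound on its expected time. Every $F$ with $cov(F)\le|F|^\gamma$ is accepted with certainty. Every $F$ with $cov(F)\ge|F|^{1-\gamma}$ is rejected with probability at least $9/10-o(1)$. Thus NP $\subseteq$ coRP, which implies NP = ZPP. □

## 4. Smallest Caterpillar from a Walk

In a caterpillar the spine itself enforces determinism, and random tests are unnecessary.

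**Theorem 2.** *For every $0<\varepsilon<1/2$, it is NP-hard to distinguish strings $x$ of length $n\ge2$ over four colors with $opt_{\Gamma_{\rm cat}}(x)\le n^\varepsilon$ from those with $opt_{\Gamma_{\rm cat}}(x)\ge n^{1-\varepsilon}$.*

*Proof.* Take $F$ from Lemma 1 with a rational $\gamma\le\varepsilon/4$. Write $U=[s]$ and $B=\lceil|F|^\gamma\rceil$. The colors are $a,b,0,1$. For $f\in F$, let $e_u$ be the two-letter string $f(u)f(u)$ if $u\in dom(f)$, and the empty string otherwise. Define

$$x_f=ab\,e_1\,ab\,e_2\cdots ab\,e_s\,ab,\qquad P=(ab)^{s+1},\qquad x=\prod_{f\in F}x_f\,x_f^R\,(PP^R)^B .$$

*Claim 1.* If $cov(F)\le B$, then $opt_{\Gamma_{\rm cat}}(x)\le B(5s+4)$.

*Proof.* Let $g_1,\dots,g_B$ cover $F$. Take the linear chain with colors $(PP^R)^B$, and let $w_i$ be the first vertex of its $i$th factor $PP^R$. In this factor, attach a pendant edge of color $g_i(u)$ after the $u$th $ab$, for each $u\in[s]$.

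If $g_i$ extends $f$, then $x_fx_f^R$ leads from $w_i$ back to $w_i$. The palindrome $PP^R$ can lead from $w_i$ to each of $w_{i-1}$, $w_i$ and $w_{i+1}$ which exists. So $(PP^R)^B$ connects any two of the $w_i$, and the caterpillar realizes $x$.

*Claim 2.* If $M\in\Gamma_{\rm cat}$ realizes $x$, then $cov(F)\le2|E(M)|$.

*Proof.* For each $f$, fix a partial walk with scene $x_f$. Every letter $a$ or $b$ of $x_f$, except the first and last letters of the string, differs from both of its neighboring letters. It is therefore read on a spine edge.

Suppose that the $u$th $b$, where $u\le s$, is read on a given directed edge ending at $q$. There are two possibilities.

1. The next $a$ starts at $q$. Then the other spine edge at $q$ has color $a$. If $f(u)$ is defined, it is the color of the unique third edge at $q$.

2. The next $a$ starts elsewhere. Then $e_u$ is read on two distinct edges, both on the spine. So the other spine edge at $q$ has color $f(u)$.

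Thus the color of the other spine edge at $q$ decides which possibility occurs. In either one, the given directed edge leaves at most one possible value for $f(u)$. It also determines the directed edge of the next $a$ and, if $u<s$, that of the next $b$.

By induction on $u$, all $f$ whose first $b$ is read on the same directed edge have a common extension. This proves Claim 2.

We have $|F|\le n=O(|F|^{1+2\gamma})$. In the two cases of Lemma 1, the optimum is $O(|F|^{2\gamma})$ and at least $|F|^{1-\gamma}/2=\Omega(n^{1-3\gamma})$, respectively. For large $|F|$, this gives the stated gap. □

## 5. Small Graph of Larger Degree from a Walk

We now let the inferred graph have a larger degree than the graph which produced the walk. The alphabet is arbitrary in this section.

**Theorem 3.** *Fix $k\ge2$ and write $opt=opt_{\Gamma_{k\text{-dg}}}(x)$. Given $x$, one can construct in polynomial time graphs which have a walk with scene $x$ and satisfy the following bounds.*

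(1) *Maximum degree at most $2k+1$ and $O(opt^c)$ edges, where $c=4k\log_2(k+1)+1$.*

(2) *For any fixed integer $j\ge1$, maximum degree at most $2k^{j+4}$ and $O(opt^{1+4/j}\log(opt+1))$ edges.*

*Proof.* Let $N\le opt+1$ be the number of vertices of an optimal graph, and let $sub(T)$ be the number of distinct substrings of $x=x_1\cdots x_n$ of length $T$. Each is the scene of a partial walk in that graph, so

$$sub(T)\le Nk^T.$$

Both constructions give short names to substrings and let a vertex store a few names, in the manner of a de Bruijn graph. They create only the vertices and edges which the walk uses, and they do not need to know $N$.

(1) Let $T\ge4$ be the least even integer with $sub(T)+1\le(k(k+1))^{T/2}$. Since $(1+1/k)^k\ge2$, we have $T\le2k\lceil\log_2(N+1)\rceil$.

Cut $x$ into blocks of length $T$, the last possibly shorter. There are at most $sub(T)+1$ distinct blocks. Give them distinct *names* of $T$ digits, with digits from $[k]$ in odd positions and from $[k+1]$ in even positions. Let $z_1z_2\cdots$ be the concatenation of the names of the successive blocks, extended by 1's in both directions. For $0\le i\le n$, put

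$$v_i=(i\bmod T;\ z_{i-T+1},\dots,z_{i+T}).$$

Equal tuples are the same vertex. For $i<n$, join $v_i$ and $v_{i+1}$ by an edge of color $x_{i+1}$.

Since $T\ge4$, the residues distinguish the two ends of an edge and tell which comes first. The tuple $v_i$ contains the whole name of the block of $x_{i+1}$, and its residue locates both this name and the letter within the block. So the coloring is well defined.

A successor of $v_i$ is specified by the digit $z_{i+T+1}$, and a predecessor by $z_{i-T}$. These positions have opposite parities, so the degree is at most $k+(k+1)$. There are at most $T(k+1)^{2T}=O(N^c)$ vertices, which gives the bound on edges.

(2) Put $\Delta=k^{j+4}$. Let $T\ge2$ be the least integer with $sub(4T)+3\le\Delta^T$. This inequality holds once $k^{jT}\ge N+3$, so $T\le2+\frac1j\log_k(N+3)$.

Cut $x$ into blocks $B_1,\dots,B_r$ of length $2T$, the last possibly shorter, and let $B_0$ and $B_{r+1}$ be empty. There are at most $sub(4T)+3$ distinct pairs $(B_i,B_{i+1})$ with $0\le i\le r$. Give them distinct names in $[\Delta]^T$, and let $\alpha_i$ be the name of $(B_i,B_{i+1})$. After $\ell$ letters of $B_i$, the walk is at the vertex

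$$\begin{cases}\alpha_{i-1}&\text{if }\ell=0,\\ (B_i,\ \ell,\ \text{the first }T-\ell\text{ digits of }\alpha_{i-1})&\text{if }0<\ell\le T,\\ (B_i,\ \ell,\ \text{the first }\ell-T\text{ digits of }\alpha_i)&\text{if }T<\ell<2T,\\ \alpha_i&\text{if }\ell=2T.\end{cases}$$

Since $T\ge2$, each edge determines a block and a position in it, and hence its color. A name determines both of its blocks, so as a vertex it has at most one predecessor and one successor. A triple has at most $\Delta$ predecessors and at most $\Delta$ successors.

The first $T$ edges used for $B_i$ are determined by $\alpha_{i-1}$, and the others by $\alpha_i$. The number of edges is therefore at most

$$2T\,(Nk^{4T}+3)=O(N^{1+4/j}\log N).\qquad\square$$

## 6. Toward the Degree Threshold

Suppose that a walk comes from a graph of maximum degree $k\ge3$. A consistent graph of polynomially related size can be found efficiently with degree $2k+1$, but not with degree $k$ unless NP = ZPP. The degrees from $k+1$ to $2k$ remain open.

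The graphs of Theorem 3 contain cycles, and we do not know whether a constant relaxation of the degree helps when the output must be a tree. We also do not know an explicit replacement for the random tests in Lemma 7. Such a construction would prove Theorem 1 under the weaker assumption P ≠ NP, as Theorem 2 does for caterpillars.

## References

[1] J.A. Aslam and R.L. Rivest, Inferring graphs from walks, *Proc. 3rd Workshop on Computational Learning Theory*, 359–370, 1990.

[2] P. Chalermsook, B. Laekhanukit and D. Nanongkai, Pre-reduction graph products: hardnesses of properly learning DFAs and approximating EDP on DAGs, *Proc. 55th IEEE Symposium on Foundations of Computer Science*, 444–453, 2014.

[3] R.C. Dumitru, R. Yoshinaka and A. Shinohara, Learning deterministic finite-state machines from the prefixes of a single string is NP-complete, arXiv:2601.12621, 2026.

[4] U. Feige and J. Kilian, Zero knowledge and the chromatic number, *J. Comput. System Sci.* **57** (1998) 187–199.

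[5] D. Lind and B. Marcus, *An Introduction to Symbolic Dynamics and Coding*, Cambridge University Press, 1995.

[6] L. Lovász, On the ratio of optimal integral and fractional covers, *Discrete Math.* **13** (1975) 383–390.

[7] O. Maruyama, 歩行を実現するグラフ構成問題について (On the problem of constructing graphs that realize walks), *RIMS Kôkyûroku* **790** (1992) 175–193.

[8] O. Maruyama and S. Miyano, Graph inference from a walk for trees of bounded degree 3 is NP-complete, *Proc. Mathematical Foundations of Computer Science*, LNCS 969, 257–266, 1995.

[9] O. Maruyama and S. Miyano, Inferring a tree from walks, *Theoret. Comput. Sci.* **161** (1996) 289–300.

[10] S. Narisada, D. Hendrian, R. Yoshinaka and A. Shinohara, Linear-time online algorithm inferring the shortest path from a walk, *Proc. String Processing and Information Retrieval*, 2018; arXiv:1806.09806.

[11] J.R. Norris, *Markov Chains*, Cambridge University Press, 1997.

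[12] L. Pitt and M.K. Warmuth, The minimum consistent DFA problem cannot be approximated within any polynomial, *J. Assoc. Comput. Mach.* **40** (1993) 95–142.

[13] V. Raghavan, Bounded degree graph inference from walks, *J. Comput. System Sci.* **49** (1994) 108–132.

[14] D. Zuckerman, Linear degree extractors and the inapproximability of Max Clique and Chromatic Number, *Theory of Computing* **3** (2007) 103–128.
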